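# Diagonal Dominance and the Uniqueness of Traffic Equilibrium

Claude

*Autonomous unpublished manuscript*

*We ask how weak the interaction between links must be to guarantee a unique traffic equilibrium with fixed demands when monotonicity is not assumed. Suppose that the cross derivatives of each link cost add up to at most ε times its own derivative, with no restriction on how slopes compare from link to link. For n congestible links and one origin-destination pair, the critical value of ε is exactly 1/(n−1). For k pairs, with 2 ≤ k ≤ n and n ≥ 3, it is $k^{-\Theta(n)}$. It is $k^{-(1/2+o(1))n}$ when k → ∞ and log k = o(log n). An explicit bound of this order guarantees uniqueness and geometric convergence of diagonalization. The large networks that match the bound have affine costs, and their only interaction is on one two-way street.*

## THE MODEL

Consider a directed network with fixed demands between its origin-destination pairs. Users may take any path, and $\kappa$ denotes the set of feasible link load patterns. A pattern $\bar f\in\kappa$ is an equilibrium for the link costs $c(f)$ if

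$$c(\bar f)\cdot(f-\bar f)\ge 0\qquad\text{for all } f\in\kappa. \tag{1}$$

Smith [15] proved uniqueness for strictly monotone costs. For strongly monotone costs, Dafermos [3] obtained the equilibrium as the fixed point of a contraction $T_\rho$. She argued that her hypothesis should usually hold for streets and intersections, since there one expects $\partial c_a/\partial f_a\gg\partial c_a/\partial f_b\ge0$. Our purpose is to find how far her conclusions extend when this property is itself the hypothesis.

We distinguish *congestible links* from *connectors*. A connector has a constant positive cost. The cost of a congestible link is a positive, continuously differentiable function of the congestible loads, defined on the nonnegative orthant. The costs are *ε-dominant* if, for every congestible link $a$ and all loads,

$$\frac{\partial c_a}{\partial f_a}>0,\qquad \frac{\partial c_a}{\partial f_b}\ge0,\qquad \sum_{b\ne a}\frac{\partial c_a}{\partial f_b}\le\varepsilon\,\frac{\partial c_a}{\partial f_a}. \tag{2}$$

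We identify patterns that agree on the congestible links, and write $\|f\|$ for the maximum of $|f_a|$ over those links.

No positive value of ε makes (2) imply monotonicity. For instance, take $\varepsilon<1$ and three parallel links with costs $1+M(f_1+\varepsilon f_2)$, $1+f_2$ and $1+f_3$. Monotonicity fails in the feasible direction $(-\varepsilon/2,\,1,\,\varepsilon/2-1)$ once $M>8/\varepsilon^2$.

Let $\varepsilon^*(n,k)$ be the supremum of the values ε for which (2) guarantees uniqueness on every network with at most $n$ congestible links and at most $k$ origin-destination pairs. We shall prove that

$$\varepsilon^*(n,1)=\frac1{n-1}\qquad(n\ge2), \tag{3}$$

and that, for $n\ge3$ and $2\le k\le n$,

$$\log\frac1{\varepsilon^*(n,k)}=\Theta(n\log k), \tag{4}$$

$$\log\frac1{\varepsilon^*(n,k)}=\frac n2\log k+O\!\left(n+\frac{n\log^2k}{\log n}\right). \tag{5}$$

All implied constants are absolute. Thus, when $\log n\ge\log^2k$, the admissible interaction shrinks by a factor of order $\sqrt k$ per congestible link.

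Multiple equilibria caused by link interactions have been studied by Heydecker [11] and Watling [16]. The convergence conditions for diagonalization due to Dafermos [4] and to Florian and Spiess [7] bound a scaled interaction matrix in the Euclidean norm. They entail monotonicity, at least locally. We know of no earlier determination of the threshold for (2).

That several origin-destination pairs can amplify a disturbance exponentially is known from Lin, Roughgarden, Tardos and Walkover [14] and from Englert, Franke and Olbrich [6]. Our construction for two pairs rests on the same phenomenon. For arbitrary zero-one matrices of order $n$, Alon and Vu [1] found the largest possible amplification, $n^{(1/2+o(1))n}$, but their rows are not required to be shortest paths. Minors of magnitude $2^{\Omega(n\log n)}$ arising from shortest paths appear in [12, Theorem F.1]. A large minor does not by itself give a large amplification. The main step below converts one into the other with asymptotically no loss in the exponent.

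The next section proves uniqueness and convergence. We then show how to build networks with several equilibria, and use them to establish (3)–(5). A numerical example and two appendices close the paper.

## UNIQUENESS AND COMPUTATION UNDER WEAK INTERACTION

In this section the network has at most $n\ge2$ congestible links and at most $k$ *origins*. The number of destinations is unrestricted. Put

$$\Lambda=(n-1)\Delta,\qquad \Delta=\begin{cases}1,&k=1,\\ (ek)^{(n-1)/2},&k\ge2.\end{cases} \tag{6}$$

**LEMMA 1.** *If $k$ totally unimodular matrices are stacked, every minor of order $s\le n-1$ of the resulting matrix has modulus at most $\Delta$.*

*Proof.* The case $k=1$ is the definition of total unimodularity. Otherwise, let the square submatrix $B$ consist of nonempty blocks $B_i$ with $s_i$ rows. Fischer's inequality and the Cauchy–Binet formula give

$$(\det B)^2\le\prod_i\det(B_iB_i^T)\le\prod_i\binom{s}{s_i}\le\prod_i\left(\frac{es}{s_i}\right)^{s_i}\le(ek)^s.$$

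The last step holds because the entropy of the numbers $s_i/s$ is at most $\log k$. ∎

The next lemma is a proximity argument of the kind surveyed in [5].

**LEMMA 2.** *Let $c,c'$ be positive cost vectors that agree on the connectors, and let $f,f'$ minimize the respective linear costs over $\kappa$. Put $z=f'-f$ and $w=c'-c$, and let $\eta\ge0$. Suppose that $z_aw_a>0$ for every congestible link with $|z_a|>\eta$. Then $\|z\|\le\Lambda\eta$.*

*Proof.* Split the loads by origin, $f=\sum f^i$ and $f'=\sum f'^i$, ignoring origins without demand. The links carrying $f^i$ or $f'^i$ form a connected subgraph $H_i$ containing origin $i$. For a function $\pi$ on nodes, let $\nabla\pi(a)$ be its value at the head of $a$ minus its value at the tail.

Consider the tuples $(\omega,\pi_1,\pi_2,\dots)$ in which $\omega$ is a link vector, $\pi_i$ is a function on the nodes of $H_i$ vanishing at origin $i$, and

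$$\begin{aligned}
&\omega_a=0\ \text{ if } w_a=0, &&\omega_aw_a\ge0\ \text{ if } w_a\ne0,\\
&\omega_a\ge\nabla\pi_i(a)\ \text{ if } f^i_a>0,\qquad &&\omega_a\le\nabla\pi_i(a)\ \text{ if } f'^i_a>0.
\end{aligned} \tag{7}$$

They form a polyhedral cone. It is pointed, since equality throughout (7) forces $\omega=0$ and then $\pi_i=0$. It contains a tuple with $\omega=w$: take for $\pi_i$ the distance from origin $i$ under $c'$ minus the distance under $c$, and recall that only shortest paths are used. Since $f'^i-f^i$ is a circulation, every tuple in the cone satisfies

$$z\cdot\omega=\sum_i\sum_{a\in H_i}(f'^i_a-f^i_a)\bigl(\omega_a-\nabla\pi_i(a)\bigr)\le0. \tag{8}$$

Let $a$ be congestible with $|z_a|>\eta$; if there is no such link we are done. Then $w_a\ne0$, so some extreme ray of the cone has $\omega_a\neq0$. The support $S$ of this $\omega$ consists of congestible links.

The constraints that are tight on the ray define a line. They say that $\omega$ vanishes outside $S$, and that $\omega=\nabla\pi_i$ on a certain subgraph of each $H_i$. Such a $\pi_i$ exists exactly when $\omega$ is annihilated by a fundamental cycle matrix of that subgraph, and these matrices are totally unimodular. Hence $\omega$ spans the kernel of a stack of at most $k$ totally unimodular matrices with column set $S$. By Cramer's rule and Lemma 1, we may scale $\omega$ by a positive factor so that its entries are integers of modulus at most $\Delta$.

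The hypothesis and (7) now give $z_a\omega_a\ge|z_a|$, and $z_b\omega_b\ge-\Delta\eta$ for every other $b\in S$. Substitution in (8) yields $|z_a|\le(n-1)\Delta\eta$. ∎

The *diagonalization algorithm* starts from any $f^0\in\kappa$. Given $f^j$, it freezes all arguments of $c_a$ other than $f_a$ at their values in $f^j$, and takes for $f^{j+1}$ an equilibrium of the resulting separable model. For affine costs without connectors this is the algorithm of [3], with $\rho=1$ and $G$ the diagonal of the Jacobian.

**THEOREM 1.** *If the costs are ε-dominant and $\Lambda\varepsilon<1$, there is exactly one equilibrium $\bar f$, and*

$$\|f^j-\bar f\|\le(\Lambda\varepsilon)^j\,\|f^0-\bar f\|. \tag{9}$$

*Proof.* An equilibrium $\bar f$ exists because $c$ is continuous and $\kappa$ is compact and convex [9]. Let $c'$ be the cost vector of the frozen model at $f^{j+1}$. Put $z=f^{j+1}-\bar f$ and $w=c'-c(\bar f)$. By the mean value theorem and (2), every congestible link satisfies

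$$w_a=\mu_a(z_a+e_a),\qquad \mu_a>0,\qquad |e_a|\le\varepsilon\|f^j-\bar f\|.$$

Lemma 2 therefore applies with $\eta=\varepsilon\|f^j-\bar f\|$, and (9) follows. The constant sequence at any equilibrium is a possible run of the algorithm, so (9) also gives uniqueness. ∎

## NETWORKS WITH SEVERAL EQUILIBRIA

Our networks will contain one two-way street, with directions $\sigma$ and $\tau$. The costs of the congestible links will be

$$\begin{aligned}
c_\sigma&=h_\sigma+f_\sigma+\varepsilon f_\tau,\\
c_\tau&=h_\tau+g\,(f_\tau+\varepsilon f_\sigma),\\
c_a&=h_a+f_a\qquad(a\ne\sigma,\tau),
\end{aligned} \tag{10}$$

with all constants positive. These costs are ε-dominant. The rest of the network serves as an amplifier, which we describe in the language of linear circuits.

A *gate* is an acyclic network with positive link lengths and the following data.

- Certain links are called *inputs*.
- Certain paths starting at sources (nodes with no entering link) are called *outputs*. Each output has a *type*.
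- Each type assigns a toll to each source. Every output of that type must be the unique minimizer of toll plus length among the paths from sources to its last node.

We always subdivide an input into three links and regard the middle one as the input, so that its end nodes serve no other purpose. The *size* of a gate is its number of links plus its number of (type, source) pairs.

A *circuit* is a sequence of gates, each labeled with a *class*. Each input is either free or *wired* to an output of an earlier gate of a different class. An output may feed many inputs. Some outputs are declared *tests*. The *color* of an output is the pair (class, type).

Given numbers $w_a$ on the inputs, the *value* of an output $P$ is $-\sum_{a\in P}w_a$, the sum being over the inputs on $P$. We call $w$ a *solution* if every wired input equals the value of its output and every test has value zero. The circuit has *gain* $A$ if its solutions form a line and, in a nonzero solution, two outputs have nonzero values whose ratio has modulus $A$.

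A *small gate* is a path of one or two inputs. Its outputs are its initial segments, all of one common type. It produces the values $-x$ and $-x-y$, so small gates can negate and add. A single small gate can also copy a value without changing its sign: leave the first input free, wire the second, and test the whole path. Since a small gate is wired to at most two earlier gates, the classes 1, 2, 3 always suffice for small gates.

**LEMMA 3.** *Suppose a circuit has $N$ inputs and gain $A$. Suppose it has at most $k$ colors, counting those of small gates of classes 1 and 2. Then, for every $\varepsilon>1/A$, some network with costs (10), at most $N+10$ congestible links and at most $k$ origin-destination pairs has more than one equilibrium. Its total number of links is at most a constant times the total size of the gates.*

*Proof. Step 1: the network.* Copy each of the two values that define the gain through one or two further small gates. We can arrange that the copies appear at outputs $P'$ and $P''$ of gates $\Gamma'$ and $\Gamma''$, of classes 1 and 2 respectively. Choosing signs and scaling the solution $w$, we make their values $A$ and $1$. Add two new nodes joined by the street, and treat $\sigma$ and $\tau$ as inputs wired to $P'$ and $P''$. Then

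$$w_\sigma=A,\qquad w_\tau=1. \tag{11}$$

The inputs, at most $N+10$ in number, are the congestible links. All other links are connectors.

Represent each wire by a link from the last node of its output to the tail of its input. Give each color an origin, a destination, and a *bypass* link between them. Join the origin by an *entry* link to every source of every gate that has outputs of this color.

*Step 2: reference costs.* We assign costs to these links so that:

(i) every output, preceded by its entry, is the unique cheapest path from the origin of its color to its last node;

(ii) if $a$ is wired to $P$, then that path for $P$, continued along the wire and $a$, is the unique cheapest path from the same origin to the head of $a$.

Wires and the two street links cost 1. Entry costs may be negative for the moment. Treat the gates in order. Let $B$ bound the modulus of the cost of every path that starts at an origin and ends with a wire into the current gate. Multiply the lengths and tolls of this gate by a common factor so that each of its links costs more than $2B$. Let each entry cost the corresponding toll minus a discount common to the gate. Take the discount so large that every path consisting of an entry and links of this gate costs less than $-B$.

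Paths that come into the gate by a wire cost at least $-B$, so the defining property of a gate gives (i). In (ii), the origin has no entry to the gate of $a$, because the classes differ. Reaching the tail of $a$ by its own wire costs at most $B$. Reaching it through a link of the gate costs more than $-B+2B$. Together with (i), this proves (ii) for the inputs of gates.

To obtain (ii) for the street, increase the discounts of $\Gamma'$ and $\Gamma''$. These gates feed no other gate, so what has been proved remains true. The origin of $P'$ has no entry to $\Gamma''$. Among its paths to the head of $\sigma$, only the one named in (ii) benefits from the increase, and it eventually becomes the unique cheapest. The same holds for $\tau$. Finally, add a common constant to all entries to make their costs positive.

*Step 3: one equilibrium.* Each equation defining a solution says that $w$ sums to zero over the congestible links of a path. This is the path in (i) for a test, and the path in (ii) for a wire. Retain a maximal independent set of these equations, with matrix $M$. Its kernel is spanned by $w$, so it has one row fewer than it has columns.

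Extend the path of each retained equation by a new *exit* link to the destination of its color. Call the extended paths *designated*. Choose positive costs for exits and bypasses so that all designated paths and bypasses cost the same. By (i) and (ii), every other path joining an origin-destination pair costs strictly more.

Let the path flow $F^0$ put one unit on each designated path and each bypass. This defines the demands. For $0<g\le1$, choose the connector costs and the constants $h_a$ so that the link costs at $F^0$ are a large common multiple of the reference costs. Then all $h_a$ are positive and $F^0$ is an equilibrium.

*Step 4: another equilibrium.* We use a standard degree argument; see [8] for a recent use in congestion games. Let $C(F)$ be the affine path cost map, and let $\Phi(F)$ be the projection of $F-C(F)$ on the polytope of feasible path flows. The equilibria are the zeros of $I-\Phi$. This map has degree 1 on a large ball, because $\Phi$ is bounded.

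All unused paths are strictly more expensive at $F^0$. Hence, near $F^0$, the projection is onto the affine hull of the face on which only designated paths and bypasses are used. The flows on designated paths are coordinates on that face. The derivative of $I-\Phi$ is block triangular, with an identity block and the compression of the derivative of $C$ to the face. Its determinant therefore has the sign of $\det(MJM^T)$, where $J$ is the Jacobian of (10).

The maximal minors of $M$, taken with alternating signs, are proportional to $w$. By the Cauchy–Binet formula and (11), $\det(MJM^T)$ is a positive multiple of

$$w^T\operatorname{adj}(J)\,w=1-\varepsilon A+g\Bigl(A^2-\varepsilon A+(1-\varepsilon^2)\sum_{a\ne\sigma,\tau}w_a^2\Bigr). \tag{12}$$

This is negative for small $g>0$. Then $F^0$ is an isolated zero of index $-1$, and there must be another equilibrium $F^1$.

If $F^1$ had the same congestible loads as $F^0$, it would have the same costs and would use only designated paths and bypasses. The rows of $M$ are independent, so this would force $F^1=F^0$. ∎

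As a first application, take a small gate with one free input. Follow it by two-input small gates, each with both inputs wired to the whole-path output of its predecessor. Let the classes alternate between 1 and 2. Each new gate doubles the modulus of the value, so Lemma 3 gives

$$\varepsilon^*(n,2)\le2^{-\lfloor(n-11)/2\rfloor}\qquad(n\ge13). \tag{13}$$

## THE THRESHOLD

To match Theorem 1 we need a gain of about $\sqrt k$ per input. We begin with a gate whose determinant has that order.

**LEMMA 4.** *Let $\ell\ge4$ be a power of 4, and let $\gamma=10^{-7}$. For some $r$ with $\ell^3/260\le r\le\ell^3$, there is a gate of size $O(r)$ with $r$ inputs, $r$ outputs and at most $\ell$ types. Its output-input incidence matrix $Q$ has row sums at most $\ell$ and satisfies*

$$|\det Q|\ge(\gamma\ell)^{r/2}. \tag{14}$$

The proof is in Appendix I. A determinant may cancel out of the quotients in Cramer's rule. The next lemma, proved in Appendix II, prevents this at little expense.

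**LEMMA 5.** *Let $X=(-Q)^\ell$, with $\ell$ sufficiently large. There is a tridiagonal integer matrix $K$, with entries of modulus at most $\ell^9$, such that the leading principal minors $D_{r-1}$ and $D_r$ of $Y=X+K$ are nonzero and coprime. Both have modulus at most $\ell^{2\ell r}$, and $|D_r|\ge|\det X|$.*

We can now turn the determinant into gain.

**LEMMA 6.** *There are absolute constants $\ell_0$ and $C$ with the following property. Let $\ell\ge\ell_0$ be a power of 4, and let $n\ge\ell^{10}$. Then some circuit of total size $O(n)$, with at most $n-10$ inputs and at most $2\ell+3$ colors (three of them reserved for small gates), has gain $A$ satisfying*

$$\log A\ge\frac{n\log(\gamma\ell)}{2(1+C\delta)},\qquad \delta=\frac{\log\ell}{\ell}+\frac{\log\ell}{\log n}. \tag{15}$$

*Proof.* Assume $\gamma\ell\ge e$ and put $S=\ell r\le n^{0.4}$. Let $\xi$ be whichever of $D_r/D_{r-1}$ and $D_{r-1}/D_r$ has modulus at most 1. By Lemmas 4 and 5, its denominator $H$ in lowest terms satisfies

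$$(\gamma\ell)^{S/2}\le H\le\ell^{2S}. \tag{16}$$

*Step 1: multiplication by $\xi$.* Create free values $y_1,\dots,y_r$ with small gates. Pass them through $\ell$ copies of the gate of Lemma 4, of classes 4 and 5 alternately. This produces $Xy$ with $S$ inputs. By doubling and adding, $O(r\log\ell)$ small gates then produce $Yy=Xy+Ky$.

Declare the first $r-1$ coordinates of $Yy$ to be tests. Since $D_{r-1}\ne0$, these tests determine $y$ from $y_r$, and

$$(Yy)_r=\frac{D_r}{D_{r-1}}\,y_r.$$

One more test equates a previously computed value $x$ with either $y_r$ or $(Yy)_r$, chosen so that the other equals $\xi x$. We have built a *multiplier* with $S+O(r\log\ell)$ inputs. It puts no constraint on $x$, and $x$ determines all its internal values.

*Step 2: a small polynomial in $\xi$.* For an integer $\nu\ge1$, consider the $H^\nu$ sums $\sum_{j<\nu}d_j\xi^j$ with $d_j\in\{0,\dots,H-1\}$. They are distinct, because a nonzero integer polynomial vanishing at $\xi$ has leading coefficient divisible by $H$. They all lie in $[-\nu H,\nu H]$. Subtracting the two closest, we obtain integers $e_j$ with $|e_j|<H$ and

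$$0<\Bigl|\sum_{j<\nu}e_j\xi^j\Bigr|\le4\nu H^{1-\nu}. \tag{17}$$

*Step 3: evaluation.* Start from one free value $u$. Put $\beta=\lceil\sqrt n\rceil$ and $p=\lceil2S\log\ell/\log\beta\rceil$. Then $H\le\beta^p$ and $p=O(\delta S)$.

As in the theory of addition chains, compute once a table of all values $d\beta^iu$ with $0\le d\le\beta$ and $0\le i<p$. This takes $O(p\beta)=O(n^{0.9})$ small gates. Each $e_ju$ is, up to sign, a sum of $p$ table entries. Horner's rule now produces $u\sum e_j\xi^j$ with at most $\nu$ multipliers and $O(\nu p)$ further small gates.

The solutions of the whole circuit form a line, parametrized by $u$. By (17), its gain is at least $H^{\nu-1}/(4\nu)$. It has at most

$$\nu S(1+C_1\delta)+C_1n^{0.9}$$

inputs, where $C_1$ is absolute. Take the largest $\nu$ for which this is at most $n-10$. Then (16) gives

$$\log A\ge\frac{(\nu-1)S}{2}\log(\gamma\ell)-\log(4n)\ge\frac{n\,(1-O(n^{-0.1}))}{2(1+C_1\delta)}\log(\gamma\ell).$$

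Since $n^{-0.1}\le\delta\le1$, this implies (15) when $\ell_0$ is large. The gates of classes 4 and 5 use at most $2\ell$ colors. Every gate has size proportional to its number of inputs, so the total size is $O(n)$. ∎

**THEOREM 2.** *Formula (3) holds for $n\ge2$. Estimates (4) and (5) hold for $n\ge3$ and $2\le k\le n$. In particular,*

$$\varepsilon^*(n,k)=k^{-(1/2+o(1))n}\qquad\text{as } k\to\infty \text{ with } \log k=o(\log n).$$

*Proof.* Theorem 1 gives $\varepsilon^*(n,k)\ge1/\Lambda$. This proves one half of (3) and the upper estimates in (4) and (5).

For the other half of (3), let $\varepsilon>1/(n-1)$. Take $n$ parallel links with demand 2 and costs

$$c_1=h+gf_1,\qquad c_a=1+f_a+\varepsilon f_1\quad(a\ge2),$$

where $0<g<\varepsilon-1/(n-1)$ and $h=1+\varepsilon+1/(n-1)-g$. When links $2,\dots,n$ carry equal loads,

$$c_a-c_1=\Bigl(\varepsilon-\frac1{n-1}-g\Bigr)(f_1-1).$$

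Hence $f_1=0$, $1$ and $2$ all give equilibria.

Next let $k_0$ be a large absolute constant. For $2\le k<k_0$, the lower estimate in (4) follows from (13) if $n\ge24$, and from (3) otherwise. For $k\ge k_0$, let $\ell$ be the largest power of 4 not exceeding $\min\{(k-3)/2,\ n^{1/10}\}$. Lemmas 3 and 6 give

$$\log\frac1{\varepsilon^*(n,k)}\ge\frac{n\log(\gamma\ell)}{2(1+C\delta)}. \tag{18}$$

Since $k\le n$, we have $\log(\gamma\ell)=\Omega(\log k)$. This completes (4).

The lower estimate in (5) is immediate if $k<k_0$ or $k>n^{1/10}$, because the error term then absorbs the main term. In the remaining case $\log(\gamma\ell)=\log k-O(1)$ and $\delta\log k=O(1+\log^2k/\log n)$, so it follows from (18). ∎

Every equilibrium is a fixed point of the map $T_\rho$ of [3]. In our networks, therefore, no choice of $G$, $\rho$ or norm can make that map a contraction.

The multiplicity in Lemma 3 also survives small perturbations of the costs, because degree does. We may thus give every connector a small positive slope. The networks have $O(n)$ links in all, so (4) remains true when connectors are forbidden.

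The extremal networks have very large constant terms and very unequal slopes. Unequal slopes are unavoidable in (10), whose Jacobian is positive definite when $\varepsilon^2(1+g)^2<4g$. We have not determined the constant in the exponent for a fixed $k\ge2$, or for $k$ a fixed power of $n$.

## EXAMPLE

Let 21 parallel links carry a demand of 200, with costs

$$c_1=f_1+1500,\qquad c_a=100f_a+10f_1+100\quad(a=2,\dots,21).$$

Every link is at least ten times as sensitive to its own load as to all other loads combined. However, $\varepsilon=0.1$ exceeds $\varepsilon^*(21,1)=0.05$, and Table I lists three equilibria.

**TABLE I**

| $f_1$ | $f_a$, $a\ge2$ | $c_1$ | $c_a$, $a\ge2$ |
|---|---|---|---|
| 0 | 10 | 1500 | 1100 |
| 100 | 5 | 1600 | 1600 |
| 200 | 0 | 1700 | 2100 |

If the coefficient 10 is replaced by 4, Theorem 1 applies. The equilibrium is then unique, and each diagonalization step multiplies the error by at most 0.8.

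A second origin changes the scale entirely. With 100 congestible links and one origin, every $\varepsilon<1/99$ guarantees uniqueness. With two origin-destination pairs, (13) gives several equilibria at $\varepsilon=10^{-13}$.

## APPENDIX I

We prove Lemma 4. The gate is a layered lattice in the tradition of Hesse [10]. Trace estimates have been applied to systems of shortest paths in [2].

Write $\ell=q^2$ with $q=2^s$. For $0\le t<\ell$, write $t=2j+i-1$ with $i=i(t)\in\{1,2\}$. Put $\theta_t=\operatorname{rev}(j)+\tfrac12$, where $\operatorname{rev}(j)\in\{0,\dots,q-1\}$ is obtained by reversing the last $s$ binary digits of $j$.

Nodes have the form $(t,x)$ with $0\le t\le\ell$ and $x\in\mathbb Z^2$. For $t<\ell$, two links leave $(t,x)$:

- a link of length 1 to $(t+1,x)$;
- a *move* of length $1+\theta_t$ to $(t+1,x+\mathbf e_{i(t)})$, where $\mathbf e_1,\mathbf e_2$ are the unit vectors.

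The sources are the nodes $(0,x)$ with $x\in\{0,\dots,\ell-1\}^2$. We keep only what is reachable from them, which leaves at most $8\ell^3$ links.

The types are the vectors $p\in\{0,\dots,q-1\}^2$, and the toll at $(0,x)$ is $p\cdot x$. For a path from a source to $(\ell,y)$, toll plus length equals

$$p\cdot y+\ell+\sum_{\text{moves } t}(\theta_t-p_{i(t)}).$$

Given $y$, a path is determined by its set of moves. Hence a path that moves exactly when $\theta_t<p_{i(t)}$ is the unique minimizer for its last node. There is one such path for each type and source, giving $m=\ell^3$ candidate outputs. Let $Z$ be their path-link incidence matrix and put $W=ZZ^T$.

We first bound the overlap of two candidates. Distinct candidates of the same type are disjoint translates. Each candidate is the unique shortest path between any two of its nodes, so the links shared by two candidates are consecutive.

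Suppose their types $p,p'$ are at maximum-norm distance $d\ge1$, say $p'_i=p_i+d$. The $d$ integers $p_i,\dots,p'_i-1$ contain an aligned dyadic block of length $2^h>d/4$. The number $\operatorname{rev}(j)$ lies in this block for all $j$ in one residue class modulo $q/2^h$. For such $j$, only one of the two types moves in layer $2j+i-1$. The candidates therefore share fewer than $2q/2^h<8q/d$ links.

At most $8d$ types are at distance $d$ from $p$, and at most one candidate of each type uses a given link. Thus, for every candidate $P$,

$$\sum_{P'}W_{PP'}^2=\sum_{a\in P}\ \sum_{P'\ni a}W_{PP'}\le\ell\Bigl(\ell+\sum_{d=1}^{q-1}8d\cdot\frac{8q}{d}\Bigr)\le65\ell^2.$$

So $\operatorname{tr}W=m\ell$ and $\operatorname{tr}W^2\le65m\ell^2$. Let $r$ be the number of eigenvalues of $W$ that are at least $\ell/2$. Their sum is at least $m\ell/2$, and the Cauchy–Schwarz inequality gives $r\ge m/260$.

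The sum of the squares of the minors of order $r$ of $Z$ is the $r$th elementary symmetric function of the eigenvalues of $W$. It is therefore at least $(\ell/2)^r$. The number of these minors is at most

$$\binom mr\binom{8m}r\le(8e^2\cdot260^2)^r\le(4\cdot10^6)^r.$$

Hence some submatrix $Q$ of order $r$ satisfies (14). Take its rows as outputs and its columns as inputs. Each row has at most $\ell$ ones, and the size of the gate is $O(\ell^3)=O(r)$. ∎

## APPENDIX II

We prove Lemma 5, using the following theorem of Iwaniec [13]. There is an absolute constant $C_2$ such that, for every integer $D\ge1$, every run of at least $C_2\log^2(2D)$ consecutive integers contains one prime to $D$.

The entries of $X$ have modulus at most $\ell^\ell$. We change each entry at most once, by at most $\ell^9$. For large $\ell$, all minors therefore remain bounded in modulus by $(2r\ell^\ell)^r\le\ell^{2\ell r}$. Since $r\le\ell^3$, Iwaniec's theorem has the following consequence for large $\ell$.

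(∗) *If $D$ is a nonzero minor and $\alpha$ is prime to $D$, then, for every integer $\beta$, each of the intervals $[0,\ell^9]$ and $[-\ell^9,0]$ contains an integer $u$ with $\alpha u+\beta$ prime to $D$.*

Indeed, multiplying by the inverse of $\alpha$ modulo $D$ reduces this to a statement about consecutive integers.

The determinant of the whole matrix is affine in any single entry, so its modulus is convex in that entry. Given one nonnegative and one nonpositive admissible change, at least one of them does not decrease this modulus. We always choose such a change.

Put $D_0=1$. We make the leading principal minors $D_1,D_2,\dots$ nonzero, each prime to its predecessor. For $D_1$, only one change of the first entry is forbidden, so both $\{0,1\}$ and $\{-1,0\}$ contain an admissible one.

For $i\ge2$, add $u$, $v$ and $t$ in positions $(i-1,i)$, $(i,i-1)$ and $(i,i)$. The earlier minors are unaffected, and

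$$D_i=(\alpha_0-uD_{i-2})\,v+\alpha_1u+\alpha_2+tD_{i-1}$$

for certain integers $\alpha_0,\alpha_1,\alpha_2$. We make the three changes in turn.

1. Since $D_{i-2}$ is prime to $D_{i-1}$, (∗) lets us choose $u$ so that the coefficient of $v$ is prime to $D_{i-1}$.
2. By (∗) again, choose $v$ so that $D_i$ is prime to $D_{i-1}$. This property does not depend on $t$.
3. Choose $t\in\{-1,0,1\}$ so that $D_i\ne0$. At most one value is forbidden.

Each time, both a nonnegative and a nonpositive admissible change are available. At the end, therefore, $|D_r|\ge|\det X|$. ∎
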